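# A one-loop proof of the $O(1/\epsilon)$ bound for fractional packing problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bienstock and Iyengar showed that $O(\epsilon^{-1}\sqrt{Kn\log m})$ separable convex quadratic programs suffice to solve a fractional packing problem to relative error $\epsilon$. Here the feasible set is a polyhedron in $\mathbf R^n_+$, and the $m\times n$ packing matrix is $0/1$ with at most $K$ nonzeros per row. We give a short, self-contained proof, valid for nonnegative matrices. Our potential is a squared $\ell_p$ norm, as in Nesterov's work on the spectral radius, and we measure steps in a diagonal norm. The error is then proportional to the unknown optimum, so no initial bounds, binary search, rescaling or width reduction are needed. What remains is one loop and one telescoping inequality. Combined with a known convex-cost flow algorithm, the same inequality also gives their shortest-path bound for maximum concurrent flows with rational data.

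## 1 Packing problems

Suppose that $K$ commodities, each with one source and prescribed demands at its sinks, must share a directed graph $G=(V,E)$ with capacities $u_e>0$. If commodity $k$ sends $f_{k,e}$ units along edge $e$, the *load* of $e$ is $\sum_k f_{k,e}/u_e$. The *maximum concurrent flow* problem asks for a routing of all demands whose largest load is as small as possible.

More generally, take a nonnegative $m\times n$ matrix $A$ with rows $a_1,\dots,a_m$ and a nonempty polyhedron $Q\subseteq\mathbf R^n_+$. The problem $\mathrm{Pack}(A,Q)$ is

$$\lambda^*\doteq\min_{x\in Q}\lambda(x),\qquad \lambda(x)\doteq\max_{1\le i\le m}a_i^Tx. \tag{1}$$

In the terminology of [4], this is a *generalized* packing problem, and a *fractional* one if $A$ is $0/1$. A point $x\in Q$ is *$\epsilon$-optimal* if $\lambda(x)\le(1+\epsilon)\lambda^*$.

Often $Q$ is a product of small blocks, such as one flow polyhedron per commodity. A separable objective can then be minimized over $Q$ one block at a time. We therefore measure an algorithm by the number of separable problems it solves.

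### 1.1 Modern results

Exponential potential functions were brought to concurrent flows by Shahrokhi and Matula [19]. They were developed for packing problems in [10, 17], with iteration counts proportional to $\epsilon^{-2}$. Nesterov [13] later combined such a potential with an accelerated gradient method and reached *absolute* error $\delta$ in $O(\delta^{-1})$ steps. The hidden constant depends on the numerical data.

Bienstock and Iyengar [4] removed this dependence for packing problems. Their main theorem gives an $\epsilon$-optimal solution of a fractional packing problem using $O(\epsilon^{-1}\sqrt{Kn\log m})$ separable convex quadratic programs, where $K$ bounds the number of nonzeros in a row. Their algorithm has two levels. The outer level starts from polynomially separated bounds on $\lambda^*$ and narrows them by binary search. The inner level truncates and rescales $Q$ according to the current upper bound, and then runs Nesterov's method. Chudak and Eleutério [7] extended this approach. The related methods of Nesterov [15] and Richtárik [18] obtain relative error by restarting or by bisection.

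Much faster algorithms are now available for explicitly given packing and covering linear programs [2, 5, 8]. Those results are not stated for an arbitrary set $Q$.

### 1.2 New results

We prove the theorem of [4] in the following form.

**Theorem 1** *Let $A$ be a nonnegative $m\times n$ matrix, $m\ge2$, with $N\ge1$ nonzeros, at most $K$ of them in any row. Let $Q\subseteq\mathbf R^n_+$ be a nonempty polyhedron, and let $\epsilon\in(0,1]$. An $\epsilon$-optimal solution of $\mathrm{Pack}(A,Q)$ can be computed by solving*

$$\Big\lceil 4\epsilon^{-1}\sqrt{\min\{Kn,N\}\ln m}\,\Big\rceil$$

*separable convex quadratic programs over $Q$. Each program is set up with $O(N+m+n)$ arithmetic operations and real powers.*

The algorithm needs neither an estimate of $\lambda^*$ nor a feasible starting point. The term $N$ gives the bound $O(\epsilon^{-1}\sqrt{N\log m})$ stated in [4] for generalized packing.

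The programs in [4] are posed over a truncation of $Q$. To recover that version, put

$$Q(\lambda_u)\doteq\{x\in Q: a_{ij}x_j\le\lambda_u\text{ for all }i,j\}.$$

For a $0/1$ matrix without zero columns this is $Q\cap[0,\lambda_u]^n$, the set used there.

**Corollary 2** *Given any $\lambda_u\ge\lambda^*$, Theorem 1 also holds with programs over $Q(\lambda_u)$. In particular, for $\delta\in(0,\lambda_u)$, a point $x\in Q$ with $\lambda(x)\le\lambda^*+\delta$ can be found with $O(\sqrt{Kn\log m}\,\lambda_u/\delta)$ such programs.*

PROOF: An optimal $x$ satisfies $a_{ij}x_j\le a_i^Tx\le\lambda_u$, so $\mathrm{Pack}(A,Q(\lambda_u))$ also has value $\lambda^*$. Apply Theorem 1 to it, taking $\epsilon=\delta/\lambda_u$ for the second claim. ■

These statements contain Theorem 1 and Corollary 2 of [4]. Section 2 proves Theorem 1 without using any of the cited results. Section 3 applies the argument to concurrent flows.

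### 1.3 Comparison with previous results

The proof in [4] consists of initial bounds, a binary search, a truncation and change of variables, a curvature estimate obtained from strong convexity of the entropy, and an estimate-sequence induction with two quadratic programs per step. General matrices require a further reduction.

The shortest alternative we know replaces the inner level by a streamlined accelerated method [20] or a saddle-point method [6, 12]. This shortens the inner analysis. However, to reach the stated bound, the smoothing parameter or the ratio of step sizes must still be tuned to an estimate of $\lambda^*$. The initial bounds and the outer search therefore remain. Our proof has only the parts that such an inner analysis needs by itself: a comparison of norms, a curvature bound and a telescoping sum. It has no outer level and no dual iterates.

The individual tools are known.

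- Nesterov [14] used a squared $p$-norm to minimize a spectral radius to relative accuracy, and his is the closest earlier argument. Specialized to (1), it measures steps by $\|Ax\|_2$. Its subproblems are then not separable, and its iteration count grows like $\sqrt{m\log m}$.
- Diagonal norms for nonnegative matrices appear in [15]. The principle that a quadratic lower bound on the objective turns absolute error into relative error is also used in [16].
- Our iteration is the accelerated method of Auslender and Teboulle [3] and Tseng [20]. We read it as an ordinary gradient step on a changing function, a viewpoint presented in [9, Section 4.5] and the work cited there.

Our contribution is to observe that the squared $p$-norm and an explicit diagonal norm together prove the whole theorem of [4] in a single run.

### 1.4 Notation

We fix an optimal solution $x^*$ of (1) and write $\langle x,y\rangle=x^Ty$. Row $i$ has $k_i$ nonzeros, so $k_i\le K$ and $\sum_ik_i=N$. We set

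$$M\doteq\sqrt{\min\{Kn,N\}},\qquad p\doteq\frac{4\ln m}{\epsilon},\qquad T\doteq\Big\lceil\frac{4M\sqrt{\ln m}}{\epsilon}\Big\rceil,\qquad W_t\doteq\frac{t(t+1)}2 .$$

These choices give

$$p>2,\qquad m^{2/p}=e^{\epsilon/2}\le1+\epsilon,\qquad \frac{2pM^2}{W_T}\le\frac{4pM^2}{T^2}\le\epsilon. \tag{2}$$

## 2 Packing problems $\mathrm{Pack}(A,Q)$

### 2.1 The norm and the potential function

Define

$$\|h\|^2\doteq\sum_jw_jh_j^2,\qquad w_j\doteq\max_i k_ia_{ij}^2 .$$

If $A$ has a zero column this is only a seminorm, which is enough for what follows.

**Lemma 3** *For all $h\in\mathbf R^n$ and all $i$, $|a_i^Th|\le\|h\|$. Moreover, $\|x^*\|\le M\lambda^*$.*

PROOF: By Cauchy–Schwarz, $(a_i^Th)^2\le k_i\sum_ja_{ij}^2h_j^2\le\|h\|^2$.

Since $0\le a_{ij}x^*_j\le\lambda^*$, each of the $n$ terms of $\|x^*\|^2$ is at most $K(\lambda^*)^2$. Nonnegativity also gives

$$\|x^*\|^2\le\sum_ik_i\sum_j(a_{ij}x_j^*)^2\le\sum_ik_i(a_i^Tx^*)^2\le N(\lambda^*)^2. \qquad ■$$

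Our **potential function** is

$$\Phi(x)\doteq\Big(\frac1m\sum_{i=1}^m|a_i^Tx|^p\Big)^{2/p}.$$

It is convex, being the square of a seminorm. It is continuously differentiable, with gradient zero where $Ax=0$. Comparing the mean with its largest term and using (2), we get

$$\Phi(x)\le\lambda(x)^2\le(1+\epsilon)\,\Phi(x)\qquad\text{for }x\ge0. \tag{3}$$

### 2.2 Potential reduction algorithm

The algorithm picks points $x^{(1)},x^{(2)},\dots$ of $Q$ and maintains their average $y^{(t)}$, in which $x^{(t)}$ has weight $t$. Ideally, each new point would minimize the potential of the new average. Instead, we take one projected gradient step on that objective, starting from the previous point.

**Algorithm AVERAGE**

> **Input:** $A$, $Q$, $\epsilon$
>
> **Output:** $y\in Q$ with $\lambda(y)\le(1+\epsilon)\lambda^*$
>
> **set** $x^{(0)}\leftarrow0$, $y^{(0)}\leftarrow0$
>
> **for** $t=1,\dots,T$ **do**
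>
> $\qquad F_t(x)\doteq W_t\,\Phi\big((W_{t-1}y^{(t-1)}+tx)/W_t\big)$
>
> $\qquad x^{(t)}\leftarrow\operatorname{argmin}_{x\in Q}\big\{\langle\nabla F_t(x^{(t-1)}),x\rangle+2p\,\|x-x^{(t-1)}\|^2\big\}$
>
> $\qquad y^{(t)}\leftarrow(W_{t-1}y^{(t-1)}+tx^{(t)})/W_t$
>
> **return** $y^{(T)}$

Each iteration solves one separable convex quadratic program. Since $W_0=0$ and $W_t=W_{t-1}+t$, we have $y^{(t)}\in Q$ for $t\ge1$, even if $0\notin Q$. The analysis follows the quantity

$$\Psi_t\doteq W_t\,\Phi(y^{(t)})+2p\,\|x^*-x^{(t)}\|^2 .$$

**Theorem 4** *For $1\le t\le T$, $\ \Psi_t\le\Psi_{t-1}+t(\lambda^*)^2$.*

We prove this in Section 2.3, after deducing the main result from it.

PROOF OF THEOREM 1: By Lemma 3, $\Psi_0=2p\|x^*\|^2\le2pM^2(\lambda^*)^2$. Summing Theorem 4 over $t$ gives

$$W_T\,\Phi(y^{(T)})\le\Psi_T\le(W_T+2pM^2)(\lambda^*)^2. \tag{4}$$

By (2), $\Phi(y^{(T)})\le(1+\epsilon)(\lambda^*)^2$. By (3), $\lambda(y^{(T)})\le(1+\epsilon)\lambda^*$.

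Setting up a program takes one gradient of $\Phi$. For $x\ge0$ with $Ax\ne0$, this gradient is $\frac2m\Phi(x)^{1-p/2}\sum_i(a_i^Tx)^{p-1}a_i$, which gives the operation count. ■

### 2.3 Proof of Theorem 4

We first bound the curvature of $\Phi$.

**Lemma 5** *For all $x,h\in\mathbf R^n$, $\ \Phi(x+h)\le\Phi(x)+\langle\nabla\Phi(x),h\rangle+p\|h\|^2$.*

PROOF: Put $v_i(\tau)=a_i^T(x+\tau h)$ and $H(\tau)=\frac1m\sum_i|v_i(\tau)|^p$, so that $\Phi(x+\tau h)=H(\tau)^{2/p}$. If $H$ is identically zero, the claim is trivial. Otherwise $H$ has at most one zero. Away from that zero, concavity of $r\mapsto r^{2/p}$ gives

$$\big(H^{2/p}\big)''\le\frac2pH^{2/p-1}H''=2(p-1)\,H^{2/p-1}\cdot\frac1m\sum_i|v_i|^{p-2}(a_i^Th)^2\le2p\|h\|^2 .$$

The last step uses Lemma 3 and Jensen's inequality $\frac1m\sum_i|v_i|^{p-2}\le H^{1-2/p}$. The first derivative of $H^{2/p}$ is continuous everywhere, so integrating twice over $[0,1]$ proves the claim. ■

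Now fix $t$. Up to an additive constant, iteration $t$ minimizes

$$q(x)\doteq F_t(x^{(t-1)})+\langle\nabla F_t(x^{(t-1)}),x-x^{(t-1)}\rangle+2p\|x-x^{(t-1)}\|^2 .$$

Lemma 5 applies to $F_t$ with constant $pt^2/W_t\le2p$ in place of $p$. Together with the convexity of $F_t$, this yields

$$F_t(x)\le q(x)\le F_t(x)+2p\|x-x^{(t-1)}\|^2\qquad\text{for all }x. \tag{5}$$

Since $q$ is quadratic and $x^{(t)}$ minimizes it over the convex set $Q$,

$$q(x^*)-q(x^{(t)})-2p\|x^*-x^{(t)}\|^2=\langle\nabla q(x^{(t)}),x^*-x^{(t)}\rangle\ge0. \tag{6}$$

Therefore

$$\begin{aligned}
\Psi_t&=F_t(x^{(t)})+2p\|x^*-x^{(t)}\|^2\\
&\le q(x^*)&&\text{by (5) and (6)}\\
&\le F_t(x^*)+2p\|x^*-x^{(t-1)}\|^2&&\text{by (5)}\\
&\le W_{t-1}\Phi(y^{(t-1)})+t\,\Phi(x^*)+2p\|x^*-x^{(t-1)}\|^2&&\text{by convexity of }\Phi\\
&\le\Psi_{t-1}+t(\lambda^*)^2&&\text{by (3).}\qquad ■
\end{aligned}$$

### 2.4 Notes on Algorithm AVERAGE

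The minima in the algorithm are attained. Each objective involves only the coordinates with $w_j>0$ and is a strictly convex quadratic in them. The projection of $Q$ onto these coordinates is a polyhedron, hence closed. If $A$ has no zero column, the whole proof applies to any nonempty closed convex $Q\subseteq\mathbf R^n_+$.

The exponential potential with exponent $\alpha$ approximates $\lambda$ to within an additive term $(\ln m)/\alpha$, so $\alpha$ has to be matched to $\lambda^*$. By contrast, (3) is multiplicative. The only other loss, $2p\|x^*\|^2$, is bounded by a fixed multiple of $(\lambda^*)^2$. This is why no search is needed. The proof also never needs a bound on the load of an iterate, so truncating $Q$ is optional.

## 3 Concurrent flows with rational capacities and demands

For flows, [4] goes on to replace the quadratic programs by shortest path computations, using a piecewise-linear approximation. We follow the same idea, which here changes only inequality (6). Multiplying all demands by a common factor scales all loads equally, so we take the demands to be integers. We use one published result.

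**Convex-cost flows** (Minoux [11]; see [1, Section 14.5]). *Consider a feasible single-commodity flow problem on $|E|$ edges with separable convex costs. Suppose its supplies and edge bounds are integers of absolute value at most $B$, where $B\ge2$. Then a cheapest integer flow can be found with $O(|E|\log B)$ shortest path computations.*

**Theorem 6** *Consider a feasible maximum concurrent flow problem with positive rational capacities, $K$ single-source commodities, and integer demands of total $D\ge1$. For $\epsilon\in(0,1]$, an $\epsilon$-optimal flow can be found with*

$$O^*\big(\epsilon^{-1}(K|E|)^{3/2}\log(2D/\epsilon)\big)$$

*shortest path computations, together with the arithmetic that sets them up. Here $O^*$ hides factors polylogarithmic in $K$ and $|E|$.*

This count is within the bound of [4, Theorem 9], and it does not depend on the capacities.

PROOF: STEP 1: *Remove thin edges.* Let $\bar u$ be the largest capacity such that every sink can be reached from its source along edges of capacity at least $\bar u$. It can be found with at most $K|E|$ graph searches. Routing along these edges gives $\lambda^*\le D/\bar u$. By maximality of $\bar u$, at least one unit of flow must use edges of capacity at most $\bar u$. Hence $\lambda^*\ge1/(|E|\bar u)$.

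Delete the edges with $u_e<\epsilon\bar u/(2D|E|)$. In an optimal flow they carry at most $\epsilon/2$ units in total. Discard the flow paths that use them, and rescale the remaining paths of each source–sink pair to meet its demand. Each such demand is at least $1$, so loads grow by a factor of at most $(1-\epsilon/2)^{-1}\le1+\epsilon$.

From now on, $\lambda^*$ and $x^*$ refer to the reduced instance. It has $m\le|E|$ edges, and we may assume $m\ge2$. Each of its edges satisfies $1/u_e\le\kappa\lambda^*$, where $\kappa\doteq2D|E|^2/\epsilon$.

Let $Q$ be the set of routings with $0\le f_{k,e}\le D$. It contains an optimal routing, since cycles can be cancelled. In the packing formulation, $n=N=M^2=Km$ and $w_{k,e}=K/u_e^2$. Thus

$$\sum_jw_j\le K\kappa^2M^2(\lambda^*)^2. \tag{7}$$

STEP 2: *Work on a grid.* Put $\sigma\doteq1/\lceil TDK\kappa^2\rceil$. Run Algorithm AVERAGE, but minimize $q$ only over the points of $Q$ whose entries are multiples of $\sigma$. Each iteration then consists of $K$ integer convex-cost flow problems with $B=D/\sigma$. The total is $O(TK|E|\log(D/\sigma))$ shortest path computations, which is the claimed count.

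STEP 3: *Bound the error.* Let $\tilde q$ interpolate each one-variable term of $q$ linearly between consecutive multiples of $\sigma$. Minimizing $\tilde q$ over $Q$ amounts to linear minimum-cost flow problems with parallel edges. By flow integrality it has an optimum on the grid, where $\tilde q=q$. So $x^{(t)}$ minimizes $\tilde q$ over all of $Q$, and the directional derivative of $\tilde q$ at $x^{(t)}$ toward $x^*$ is nonnegative.

In coordinate $j$, the one-sided slopes of $\tilde q$ differ from the slope of $q$ by at most $2pw_j\sigma$. Also $|x_j^*-x_j^{(t)}|\le D$. By (7), the inequality in (6) becomes

$$\langle\nabla q(x^{(t)}),x^*-x^{(t)}\rangle\ge-2p\sigma D\sum_jw_j\ge-\frac{2pM^2(\lambda^*)^2}{T}.$$

Summed over the $T$ iterations, these errors turn $2pM^2$ into $4pM^2$ in (4). Hence $\lambda(y^{(T)})\le(1+2\epsilon)\lambda^*$. Including the loss in Step 1, the output is within a factor $(1+\epsilon)(1+2\epsilon)\le1+5\epsilon$ of the original optimum. Running the procedure with $\epsilon/5$ completes the proof. ■
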